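# A short proof of the error bound for the GAUSS compositional score

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional score methods for simulation-based inference handle many observations by combining scores that were learned one observation at a time. Touron, Cardoso, Arbel and Rodrigues (2025) bounded the mean squared error of the combination used by the `GAUSS` algorithm, accounting for errors in both the scores and the precision matrices. We give a short, self-contained proof of their bound in its general form, with an inexact prior and the same hypotheses and constants. The compositional score is a weighted mean, so the weighted deviations from it sum to zero. This gives an exact formula for the error, and the bound follows from the triangle inequality. The argument also yields a sharper estimate, in which the sizes of the scores are replaced by their distances to the compositional score.

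## 1 Introduction

Simulation-based inference seeks the posterior $p(\theta\mid x)$ of a model that can be simulated but whose likelihood cannot be evaluated. Score-based methods (Sharrock et al., 2024) train a network $s_\phi(\theta,x,t)$ to approximate the score of the diffused posterior, and then sample by reversing the diffusion. Under suitable regularity assumptions, the mean squared error (MSE) of the score and the discretization control the Wasserstein error of the samples (Gao et al., 2025).

With $n$ conditionally independent observations, one can reuse the network by combining its $n$ outputs with the score of the prior (Geffner et al., 2023). The `GAUSS` algorithm of Linhart et al. (2024) weights these scores by estimated precision matrices. The main result of Touron et al. (2025), their Proposition 2, bounds the MSE of this combination. Bounds of this kind also enter the tuning rules for annealed Langevin dynamics of Touron et al. (2026).

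The only earlier proof of the `GAUSS` bound that we know is the original one. It writes the score as $\Lambda^{-1}\Gamma$ and its estimate as $\tilde\Lambda^{-1}\tilde\Gamma$, and perturbs the two factors separately. This requires estimates of five quantities: $\tilde\Lambda-\Lambda$, $\tilde\Lambda^{-1}-\Lambda^{-1}$, $\tilde\Gamma-\Gamma$, $\tilde\Gamma$, and the second moments of the learned scores. These estimates and their assembly occupy several pages.

We instead center every score at the exact compositional score, which gives the error identity (4) below. Of the five estimates, only the first and easiest is still needed. One triangle inequality for the exact score then recovers the published constants.

The tools are classical. Bounding an error through a residual is standard for perturbed linear systems (Higham, 2002, Section 7.1), and centering at the exact ratio is standard for ratio estimators (Cochran, 1977, Chapter 6). Our contribution is their application to this bound.

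## 2 Background on the `GAUSS` compositional score

Fix observations $x_1,\dots,x_n$ and a time $t$ of the variance-preserving diffusion with kernel $\mathcal N(\sqrt{\alpha_t}\,\theta,(1-\alpha_t)I)$, where $\alpha_t<1$. We give the prior $\lambda$ the index $0$ and set
$$
w_0=1-n,\quad g_0=\nabla\log\lambda_t,\qquad\qquad w_j=1,\quad g_j=\nabla\log p_t(\cdot\mid x_j)\quad(1\le j\le n).
$$
Let $s_j$ be an estimate of $g_j$. Thus $s_j=s_\phi(\cdot,x_j,t)$ for $j\ge1$, and $s_0=g_0$ if the prior score is known.

Let $\Sigma_0$ be the covariance of the prior and $\Sigma_j$ that of $p(\cdot\mid x_j)$, with estimates $\tilde\Sigma_0,\dots,\tilde\Sigma_n$. The exact and estimated backward precision matrices of `GAUSS`, denoted $\Sigma_{t,j}^{-1}$ and $\tilde\Sigma_{t,j}^{-1}$ by Touron et al. (2025), are
$$
P_j=\Sigma_j^{-1}+\frac{\alpha_t}{1-\alpha_t}I,\qquad \tilde P_j=\tilde\Sigma_j^{-1}+\frac{\alpha_t}{1-\alpha_t}I. \tag{1}
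$$
All sums below run over $0\le j\le n$. Put $\Lambda=\sum_j w_jP_j$, assumed invertible, and $\tilde\Lambda=\sum_j w_j\tilde P_j$. The compositional score and its estimate are
$$
g=\Lambda^{-1}\sum_j w_jP_jg_j,\qquad s=\tilde\Lambda^{-1}\sum_j w_j\tilde P_js_j. \tag{2}
$$
Under the Gaussian assumptions of the algorithm, $g=\nabla\log p_t(\cdot\mid x_{1:n})$. As in the original analysis, the error to be bounded is $s-g$, and any bias from the Gaussian approximation itself is left aside.

Vectors carry the Euclidean norm and matrices the spectral norm. For a vector field $h$, we write $\|h\|_{L^2}^2=\mathbb E_{\theta\sim p_t(\cdot\mid x_{1:n})}\|h(\theta)\|^2$.

## 3 Contributions

We prove both propositions of Touron et al. (2025) and keep their numbering. The first converts a sampling error into a precision error (proof in Appendix A.1). It is needed only for the last assertion of the main result.

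**Proposition 1 (Precision matrix error).** *Let $p$ and $\tilde p$ have covariance matrices $\Sigma\succ0$ and $\tilde\Sigma$. Put $m=\|\Sigma\|^{1/2}$ and $b=1/\|\Sigma^{-1}\|$, and let $f$ be the positive root of*
$$
q(z)=(1+\sqrt2)z^2+\sqrt2\,(2m+b/m)\,z-b.
$$
*For $0<\eta<\min(m/\sqrt2,f)$, define*
$$
\gamma=\frac{2\sqrt2\,m\eta+(1+\sqrt2)\eta^2}{1-\sqrt2\,\eta/m}.
$$
*Then*
$$
\mathcal W_2(p,\tilde p)\le\eta\ \Longrightarrow\ \|\tilde\Sigma-\Sigma\|\le\gamma\ \Longrightarrow\ \|\tilde\Sigma^{-1}-\Sigma^{-1}\|\le\psi(\Sigma,\eta):=\frac{\gamma\|\Sigma^{-1}\|^2}{1-\gamma\|\Sigma^{-1}\|}.
$$

We state the main result in the detailed version found in the appendix of Touron et al. (2025), where the prior is also estimated (proof in Appendix A.2). The version in their main text is the case $\epsilon_\lambda=\epsilon_{\mathrm{DSM},\lambda}=0$.

**Proposition 2 (Compositional score error).** *Assume that, for $1\le j\le n$,*
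$$
\begin{aligned}
\|P_j\|&\le M, & \|g_j\|_{L^2}^2&\le L, & \|s_j-g_j\|_{L^2}&\le\epsilon_{\mathrm{DSM}}, & \|\tilde\Sigma_j^{-1}-\Sigma_j^{-1}\|&\le\epsilon,\\
\|P_0\|&\le M_\lambda, & \|g_0\|_{L^2}^2&\le L_\lambda, & \|s_0-g_0\|_{L^2}&\le\epsilon_{\mathrm{DSM},\lambda}, & \|\tilde\Sigma_0^{-1}-\Sigma_0^{-1}\|&\le\epsilon_\lambda.
\end{aligned}
$$
*Put $\kappa=\|\Lambda^{-1}\|$ and $r=\kappa\big((n-1)\epsilon_\lambda+n\epsilon\big)$. If $r<1$, then $\tilde\Lambda$ is invertible and $\|s-g\|_{L^2}^2\le B^2$, where*
$$
\begin{aligned}
B={}&(n-1)\kappa\big(\sqrt{L_\lambda}+\epsilon_{\mathrm{DSM},\lambda}\big)\Big(\epsilon_\lambda+\frac{r(M_\lambda+\epsilon_\lambda)}{1-r}\Big)\\
&+n\kappa\big(\sqrt L+\epsilon_{\mathrm{DSM}}\big)\Big(\epsilon+\frac{r(M+\epsilon)}{1-r}\Big)\\
&+\kappa\big((n-1)M_\lambda\epsilon_{\mathrm{DSM},\lambda}+nM\epsilon_{\mathrm{DSM}}\big).
\end{aligned} \tag{3}
$$
*Moreover, suppose that each $\tilde\Sigma_j$, $j\ge1$, is the covariance of a distribution within $\mathcal W_2$-distance $\eta$ of $p(\cdot\mid x_j)$, where $\eta$ satisfies the condition of Proposition 1 for each $\Sigma_j$. Then the assumption on the posterior precision errors holds with $\epsilon=\max_{j\ge1}\psi(\Sigma_j,\eta)$. The analogous hypothesis for the prior, with accuracy $\eta_\lambda$, gives $\epsilon_\lambda=\psi(\Sigma_0,\eta_\lambda)$.*

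**Remark.** The proof does not use Gaussianity, and its matrix steps hold at each $\theta$ separately. It therefore also covers precision matrices that depend on $\theta$, provided that the bounds on $\|\Lambda^{-1}\|$, $\|P_j\|$ and $\|\tilde P_j-P_j\|$ are uniform in $\theta$.

**Gaussian illustration.** On the way to (3), the proof gives the sharper estimate (6), which involves the distances $\|g_j-g\|_{L^2}$ in place of $L$ and $L_\lambda$. This matters at high noise, where all the scores nearly agree. In the Gaussian model of Appendix A.3, estimate (6) is an equality and tends to $0$ as $\alpha_t\to0$, whereas $B$ has a positive limit.

**Conclusion and perspectives.** The `GAUSS` error bound follows from one identity for weighted means. Combining its sharper form (6) with convergence results for samplers may give better guarantees at high noise levels. We do not pursue this here.

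## A Technical Appendices

### A.1 Proof of Proposition 1

The first implication rests on the fact that the standard deviation is 1-Lipschitz for $\mathcal W_2$. This fact is known: see Gelbrich (1990), and Huggins et al. (2020, Section 3), who also give a covariance bound of the same type as the one below. We include its one-line proof.

*First implication.* Fix a unit vector $u$, and put $\sigma=(u^\top\Sigma u)^{1/2}\le m$ and $\tilde\sigma=(u^\top\tilde\Sigma u)^{1/2}$. The standard deviation is a seminorm, so every coupling $(X,Y)$ of $p$ and $\tilde p$ satisfies
$$
|\tilde\sigma-\sigma|\le\operatorname{sd}\big(u^\top(Y-X)\big)\le\big(\mathbb E\|Y-X\|^2\big)^{1/2}.
$$
Hence $|\tilde\sigma-\sigma|\le\eta$, and
$$
|u^\top(\tilde\Sigma-\Sigma)u|=|\tilde\sigma-\sigma|(\tilde\sigma+\sigma)\le\eta(2m+\eta)\le\gamma.
$$
Since $\tilde\Sigma-\Sigma$ is symmetric, taking the supremum over $u$ gives $\|\tilde\Sigma-\Sigma\|\le\gamma$.

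*Second implication.* The condition on $\eta$ gives $(1-\sqrt2\,\eta/m)(\gamma-b)=q(\eta)<0$, so $\gamma<b$. Thus $\tilde\Sigma\succeq(b-\gamma)I\succ0$, and
$$
\|\tilde\Sigma^{-1}-\Sigma^{-1}\|=\|\tilde\Sigma^{-1}(\Sigma-\tilde\Sigma)\Sigma^{-1}\|\le\frac{\gamma}{(b-\gamma)\,b}=\psi(\Sigma,\eta).\qquad\square
$$

### A.2 Proof of Proposition 2

Let $(M_j,\ell_j,e_j,\epsilon_j)$ denote $(M,\sqrt L,\epsilon_{\mathrm{DSM}},\epsilon)$ for $j\ge1$, and $(M_\lambda,\sqrt{L_\lambda},\epsilon_{\mathrm{DSM},\lambda},\epsilon_\lambda)$ for $j=0$. Then $\sum_j|w_j|\epsilon_j=r/\kappa$, and $\|\tilde P_j-P_j\|\le\epsilon_j$ by (1).

*The error identity.* By (2), the weighted deviations from $g$ cancel: $\sum_jw_jP_j(g_j-g)=0$. Subtracting this from $\tilde\Lambda(s-g)=\sum_jw_j\tilde P_j(s_j-g)$ gives
$$
\tilde\Lambda(s-g)=\sum_jw_j\Big[\tilde P_j(s_j-g_j)+(\tilde P_j-P_j)(g_j-g)\Big]. \tag{4}
$$
Here $\tilde\Lambda$ is invertible, and $s$ is well defined, because every vector $v$ satisfies
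$$
\|\tilde\Lambda v\|\ge\|\Lambda v\|-\sum_j|w_j|\epsilon_j\|v\|\ge\frac{1-r}{\kappa}\|v\|. \tag{5}
$$
Taking $L^2$ norms in (4), with (5) on the left and the triangle inequality on the right, we obtain
$$
\|s-g\|_{L^2}\le\frac{\kappa}{1-r}\sum_j|w_j|\Big[(M_j+\epsilon_j)e_j+\epsilon_j\|g_j-g\|_{L^2}\Big]. \tag{6}
$$

*The constants.* We have $\|g_j-g\|_{L^2}\le\ell_j+\|g\|_{L^2}$, and (2) gives
$$
\sum_j|w_j|\epsilon_j\|g\|_{L^2}=\frac r\kappa\|g\|_{L^2}\le r\sum_j|w_j|M_j\ell_j.
$$
The right side of (6) is therefore at most
$$
\frac{\kappa}{1-r}\sum_j|w_j|\Big[(M_j+\epsilon_j)e_j+(\epsilon_j+rM_j)\ell_j\Big]. \tag{7}
$$
This is exactly $B$. Indeed, (3) reads $B=\kappa\sum_j|w_j|\big[(\ell_j+e_j)c_j+M_je_j\big]$, where
$$
c_j=\epsilon_j+\frac{r(M_j+\epsilon_j)}{1-r}=\frac{\epsilon_j+rM_j}{1-r},\qquad c_j+M_j=\frac{M_j+\epsilon_j}{1-r}.
$$
The last assertion is Proposition 1 applied to each individual posterior and to the prior. $\square$

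### A.3 Gaussian test case

This example is not used in the proofs. Take the prior $\mathcal N(0,1)$, the likelihood $\mathcal N(\theta,1)$ and $x_1=\dots=x_n=0$. Then $\Sigma_0^{-1}=1$, $\Sigma_j^{-1}=2$ for $j\ge1$, and $\Lambda=n+1+\alpha_t/(1-\alpha_t)$. The scores are
$$
g_0(\theta)=-\theta,\qquad g_j(\theta)=-\frac{2\theta}{2-\alpha_t}\quad(j\ge1),\qquad g(\theta)=-\frac{(n+1)\theta}{n+1-n\alpha_t}.
$$
Suppose that all scores and the prior precision are exact, and that $\tilde\Sigma_j^{-1}=2-\epsilon$ for $j\ge1$, with $0<\epsilon\le1$. Choose the smallest admissible constants in Proposition 2. Identity (4) gives
$$
\|s-g\|_{L^2}=\frac{n\epsilon}{\Lambda-n\epsilon}\,\|g_1-g\|_{L^2},
$$
which equals the right side of (6) and tends to $0$ as $\alpha_t\to0$. In the same limit, $M\to2$, each of $M_\lambda$, $L$ and $L_\lambda$ tends to $1$, and $r\to n\epsilon/(n+1)$. Hence (7) gives
$$
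B\longrightarrow\frac{4n^2\epsilon}{(n+1)(n+1-n\epsilon)}>0.
$$
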